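# Finding many hiders in a graph: A sharp threshold at $1/e$ for learning to search and stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential search-and-stop, an agent examines the vertices of a directed acyclic graph (DAG), each after its in-neighbors. It may restart on a fresh instance at any time, and it wants to find as many hidden objects as its budget allows. The known guarantees require one object per instance and a DAG on which a generally NP-hard scheduling problem is tractable. We remove both assumptions and compete with the best *fully adaptive* policy that knows the joint law of the objects. If their locations are negatively correlated, an efficient learner collects a fraction $1/e$ of this optimum on every DAG, up to a sublinear term. This constant is exact: on $n$ vertices, guaranteeing $1/e+\varepsilon$ requires a budget of $2^{\Omega(n)}$, even with unlimited computation and no precedence constraints. For independently placed objects, the same learner achieves better constants, which are optimal for efficient policies under a known complexity hypothesis. The guarantees rest on a sharp substitute for Wald's identity under negative correlation.

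## 1 Introduction

Several objects, called hiders, are placed at random in the vertices of a DAG. An agent pays to examine a vertex, and may do so only after examining all its in-neighbors. Whenever it wishes, it abandons the instance and receives an independent one. It does not know the law of the instances, and it aims to maximize the number of hiders found with a budget $B$.

Perrault, Perchet and Valko (2019) introduced this problem with a single hider. They showed that a quasi-optimal policy follows a prefix of an optimal schedule for $1|prec|\sum w_jC_j$. They obtained sublinear regret on DAGs for which that schedule can be computed efficiently, and proposed several hiders as an extension.

With one hider, the only informative observation ends the search, so a policy for one instance is just a list. With several, each discovery changes where the agent should look next and whether it should stay. An optimal policy is then a decision tree, which may depend on exponentially many parameters of the joint law. We determine how much of its value can be learned.

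**Motivation.** A device can have several faults, and an advertising campaign can produce several conversions. Targets also often compete for their locations. Sampling without replacement, determinantal point processes and uniform spanning trees are all negatively correlated (Borcea et al., 2009). Under such laws, a failure in one place is good news elsewhere, so adaptivity helps. It matters whether an agent that estimates only one mean per vertex can remain competitive.

**Related settings.** Fokkink et al. (2019) give a 2-approximation of the best fixed order for finding all hiders under a known law. Lidbetter and Lin (2019) study games against an adversary who hides several objects. Cayci et al. (2020) learn when to restart, without a choice of search order within an instance.

The constant adaptivity gaps of stochastic probing (Gupta et al., 2017; Bradač et al., 2019) assume independent items. So do recent results on learning adaptive policies from semi-bandit feedback (Agarwal et al., 2024; Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026). Under arbitrary correlation, maximizing the number of targets found is *active search*, which has no efficient constant-factor approximation (Jiang et al., 2017). For correlated Pandora's box, Chawla et al. (2020) observe that fully adaptive policies cannot be learned, because one box can encode the location of the prize. They therefore compete with fixed orders, as do Bansal et al. (2025). We keep the fully adaptive benchmark.

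**Our contributions.** One efficient policy achieves all the following fractions of the optimum on every DAG, without being told which case holds.

| Law of the hiders | Fraction achieved | Improving it by a constant |
|---|---|---|
| Negatively correlated | $1/e$ | needs budget $2^{\Omega(n)}$ |
| $\kappa$-spread (Definition 1) | $1/(e\kappa)$ | needs budget $2^{\Omega(n)}$ |
| Independent hiders | $1/2$ | intractable under Hypothesis 1 |
| $m$ i.i.d. hiders | $1/\gamma_m\ge 1-3/\sqrt m$ | intractable under Hypothesis 1 |

The first two rows are our main result and are unconditional. They also show that the adaptivity gap of active search under negative correlation is exactly $e$. To our knowledge, no constant bound was known for this class.

## 2 Background

Let $\mathcal G$ be a DAG on $[n]$. A set of vertices is *initial* if it contains the in-neighbors of each of its elements. For a vector $a$, write $a(S)=\sum_{i\in S}a_i$.

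An instance is a pair $(X,C)$. The number of hiders at vertex $i$ is $X_i\in\{0,\dots,M\}$, and its cost is $C_i\in[0,1]$. The costs are mutually independent and independent of $X$. Put $w=\mathbb E X$, $c=\mathbb E C$ and $c_{\min}=\min_i c_i>0$.

A binary vector $X$ is *negatively correlated* if, for every $A\subseteq[n]$,
$$
\mathbb P[X(A)=|A|]\le\prod_{i\in A}w_i
\qquad\text{and}\qquad
\mathbb P[X(A)=0]\le\prod_{i\in A}(1-w_i). \tag{1}
$$
Our guarantees use only the first inequality, which we relax as follows. Write $(x)_a=x(x-1)\cdots(x-a+1)$.

**Definition 1.** For $\kappa\ge1$, the law of $X$ is *$\kappa$-spread* if
$$\mathbb E\prod_i (X_i)_{a_i}\le\prod_i(\kappa w_i)^{a_i}\qquad\text{for all }a\in\mathbb N^n .$$

The term is adapted from the theory of thresholds (Frankston et al., 2021). Every law with bounded counts is $\kappa$-spread for some $\kappa$, and negatively correlated laws are 1-spread.

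We speak of *independent hiders* when each hider chooses its vertex independently, from its own distribution. Such laws are also 1-spread. Indeed, $\prod_i(X_i)_{a_i}$ counts tuples of distinct hiders at prescribed vertices, so its mean is part of the expansion of $\prod_i w_i^{a_i}$.

### 2.1 Protocol

An *exploration* examines distinct vertices one at a time, observing $X_i$ and $C_i$ at each. After every observation it selects another vertex or stops, possibly at random. We write $S$ for the nonempty set it has examined when it stops.

In round $t$, a policy runs an exploration that respects $\mathcal G$ on an independent instance $(X_t,C_t)$, and examines a set $S_t$. Let $\tau$ be the round in which the total cost first exceeds $B$. The value of a policy $\pi$ is
$$F_B(\pi)=\mathbb E\sum_{t<\tau}X_t(S_t).$$
Let $F_B^\star$ be its supremum over policies that know the law and $B$. Our learner knows only $\mathcal G$ and $M$.

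## 3 Offline oracle

### 3.1 Objective design

If the $X_i$ are independent, Wald's identity gives $\mathbb E X(S)=\mathbb E w(S)$ for every exploration. In general, we define the *adaptivity gap* $\alpha$ of a law as the least constant $\alpha\ge1$ such that
$$\mathbb E X(S)\le\alpha\,\mathbb E w(S)$$
for all explorations, whether or not they respect $\mathcal G$.

For identically distributed hiders we need one more constant. Let $Z(x)$ count how many of $m$ independent uniform points of $[0,1]$ lie in $[0,x]$, and set
$$\gamma_m=\sup_\sigma\frac{\mathbb E Z(\sigma)}{m\,\mathbb E\sigma}.$$
The supremum is over stopping times $\sigma\in[0,1]$ of $Z$ with $\mathbb E\sigma>0$. This is a continuous relative of the urn problem of Shepp (1969).

**Theorem 1.**

1. *If $X$ is $\kappa$-spread, then every exploration satisfies*
$$\mathbb E\big[z^{X(S)}e^{-z\kappa w(S)}\big]\le1\qquad\text{for all }z>0. \tag{2}$$
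*In particular, $\alpha\le e\kappa$.*
2. *For independent hiders, $\alpha\le2$.*
3. *For $m$ i.i.d. hiders, $\alpha\le\gamma_m$. Moreover, $\gamma_1=2$ and $\gamma_m\le1+3/\sqrt m$.*

*None of the constants $e\kappa$, $2$ and $\gamma_m$ can be lowered. The constant $e$ is approached by binary laws satisfying both inequalities in (1).*

The proof is in Appendix A. It obtains (2) by running the same decision tree on independent Poisson variables. The constant $e$ arises from a first-moment count, much as in the first-birth problem of Kingman (1975). Part 2 applies to each hider the argument behind the scheduling 2-approximations of Chekuri and Motwani (1999) and Margot et al. (2003).

Theorem 1 has two consequences outside search-and-stop. Let $X$ be negatively correlated.

- Under *any* constraint $S\in\mathcal F$, the best fixed set of $\mathcal F$ finds at least $1/e$ times as many hiders in expectation as the best exploration. Appendix D shows that this is tight already for a cardinality constraint.
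- If $w(S)\le\mu$ surely and $k\ge\mu$, then (2) with $z=k/\mu$ gives $\mathbb P[X(S)\ge k]\le(e\mu/k)^k$. So the Chernoff bound for negatively correlated variables (Panconesi and Srinivasan, 1997) survives adaptive selection of the summands, at the price of its factor $e^{-\mu}$.

**Example 1.** The factor 2 already fails for a determinantal process with two points. Take four regions with weights $v=(\frac34,\frac12,\frac12,\frac14)$ and angles $\vartheta=(90^\circ,30^\circ,-30^\circ,0^\circ)$. Occupy the pair $\{a,b\}$ with probability $v_av_b\sin^2(\vartheta_a-\vartheta_b)$, so that region $a$ is occupied with probability $v_a$. Split each region into many vertices and place its hider uniformly.

Scan region 1, and stop if a hider appears. Otherwise scan regions 2, 3 and 4, leaving each when its hider appears and stopping at the second hider. The pairs $\{2,3\}$, $\{2,4\}$ and $\{3,4\}$ have probabilities $\frac3{16}$, $\frac1{32}$ and $\frac1{32}$. Hence $\mathbb E X(S)=\frac54$, while
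$$\mathbb E w(S)\to\tfrac{15}{32}+\tfrac3{16}\cdot\tfrac12+\tfrac1{16}\cdot\tfrac78=\tfrac{79}{128}$$
as the regions are refined. The ratio tends to $160/79>2$.

### 3.2 Algorithm and guarantees

Theorem 1 lets us optimize over sets instead of decision trees. Define
$$\rho^\star=\max\{w(S)/c(S): S\text{ nonempty and initial}\}.$$
A maximizer is a first block of a Sidney decomposition (Sidney, 1975), and can be found in polynomial time on every DAG (Lawler, 1978). We recall one method.

> **Algorithm 1: Oracle$(w,c,\mathcal G)$**
> 1. If a vertex without in-neighbors has $c_i=0$, return $\{i\}$.
> 2. Otherwise, maximize $w^\top x$ subject to $c^\top x=1$, $x\ge0$, and $x_i\ge x_j$ for every arc $(i,j)$.
> 3. Return a nonempty level set $\{i:x_i>u\}$, $u\ge0$, of largest ratio $w(S)/c(S)$.

The level sets are initial, and $x$ is a nonnegative combination of their indicators, so the output has maximum ratio. Step 1 is needed only for estimated costs.

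**Proposition 1.** *Let $\pi^\star$ examine all of Oracle$(w,c,\mathcal G)$ in every round, in a topological order. Then*
$$\rho^\star B-nM\le F_B(\pi^\star)\le F_B^\star\le\alpha\rho^\star(B+n).$$

The proof, in Appendix B, uses the budget accounting of Xia et al. (2016) and Perrault et al. (2019).

## 4 Online search-and-stop

Like Perrault et al., we call the oracle on optimistic estimates. Let $N_{i,t}$ be the number of examinations of vertex $i$ before round $t$, and let $\bar w_{i,t}$ and $\bar c_{i,t}$ be the corresponding empirical means. With $\ell_t=\log(nt^3)$, put
$$
w_{i,t}=\Big(\sqrt{\bar w_{i,t}}+\sqrt{M\ell_t/N_{i,t}}\Big)^2,\qquad
c_{i,t}=\Big(\big(\sqrt{\bar c_{i,t}}-\sqrt{\ell_t/N_{i,t}}\big)^+\Big)^2 .
$$

> **Algorithm 2: Density-UCB**
> 1. In round 1, examine every vertex.
> 2. In round $t\ge2$, examine all of $S_t=$ Oracle$(w_t,c_t,\mathcal G)$ and update the estimates.

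### 4.1 Analysis

**Theorem 2.** *For every DAG, every law and every $B\ge n$, Density-UCB satisfies*
$$F_B(\pi)\ge\rho^\star(B+n)-R_B\ge\frac{F_B^\star}{\alpha}-R_B,$$
*where, with $\ell=\log(2nB/c_{\min})$ and an absolute implied constant,*
$$R_B=O\Big(\big(\sqrt{M\rho^\star}+\rho^\star\big)\sqrt{nB\ell}+nM\ell^2\Big).$$

Given Proposition 1, the proof is a standard semi-bandit argument (Appendix C).

For negatively correlated hiders and unit costs, the policy thus collects $(1-\varepsilon)F_B^\star/e$ as soon as $F_B^\star$ exceeds a constant times $n\ell^2/\varepsilon^2$. For one hider on a DAG with an exact scheduling algorithm, the policy of Perrault et al. remains preferable, since its leading factor is 1.

### 4.2 Tightness of our bounds

Density-UCB ignores correlations and never adapts within a round. Nevertheless, no learner has a better guarantee until the budget is exponential.

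**Theorem 3.** *For all $\kappa\ge1$ and $\varepsilon>0$, there is $\eta>0$ such that the following holds for infinitely many $n$. On the edgeless graph with unit costs, there is a finite family of binary $\kappa$-spread laws such that, for every policy $\pi$ and every budget $n^2\le B\le2^{\eta n}$, some law of the family has*
$$F_B(\pi)\le\Big(\frac1{e\kappa}+\varepsilon\Big)F_B^\star .$$
*This holds even if $\pi$ knows the family, the marginals and $B$, and sees all of $X_t$ after round $t$. For $\kappa=1$, the laws are negatively correlated.*

The proof is in Appendix D. As in the example of Chawla et al. (2020), early observations encode where to look next. The difficulty is that such a pointer creates positive correlation.

We offset it as follows. When $L$ hiders are scattered over many locations, a complete configuration is about $L!/L^L\approx e^{-L}$ times as likely as the product of its marginals. This deficit allows us to confine $L$ further hiders to a fraction $1/e$ of their locations. Small parts of a configuration have almost no deficit, so they must reveal nothing about that fraction. Ramp secret sharing (Blakley and Meadows, 1984) has exactly this property. We chain many such layers, and mask each secret with a table too large to learn.

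For i.i.d. hiders the law has only $n$ parameters, and the obstacle is computational.

**Hypothesis 1.** *Let $Q\ge2$ be any integer and $\delta=1/Q$. No randomized polynomial-time algorithm distinguishes the following bipartite graphs with sides $V,W$ of size $\nu$.*

- ***Yes:** there are partitions $V_1,\dots,V_Q$ and $W_1,\dots,W_Q$ with all parts of size at least $(1-\delta)\nu/Q$, such that the neighbors of $W_j$ lie in $V_1\cup\dots\cup V_j$.*
- ***No:** every subset of $V$ and every subset of $W$, both of size at least $\delta\nu$, are joined by an edge.*

Bansal and Khot (2009) prove this problem NP-hard under a variant of the Unique Games Conjecture. See Svensson (2011) for this formulation.

**Theorem 4.** *Assume Hypothesis 1, and fix $m\ge1$, $\varepsilon>0$ and a polynomial $P$. Consider arbitrary DAGs with $m$ i.i.d. hiders and deterministic costs in $[1/n,1]$. No policy running in time polynomial in its input size and $B$ guarantees $F_B(\pi)\ge(1/\gamma_m+\varepsilon)F_B^\star$ for all $B\ge P(n)$, even when given the law.*

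The proof is in Appendix E. The case $m=1$ shows that $1/2$ is optimal for independent hiders.

## 5 Conclusion and future work

For negatively correlated hiders, the fraction of the adaptive optimum that can be guaranteed with a subexponential budget is exactly $1/e$. Learning the marginals and solving one linear program per round attains it on every DAG.

Stronger forms of negative dependence remain open. By Example 1 and Theorem 1, the worst adaptivity gap of determinantal or strongly Rayleigh laws lies in $[160/79,e]$. We do not know its value, nor whether a polynomial budget suffices to approach the optimum for all strongly Rayleigh laws.

## A Proof of Theorem 1

For the upper bounds, condition on the costs and on the internal randomness of the exploration. Both are independent of $X$, so we may treat the exploration as a deterministic decision tree.

**Part 1.** A leaf specifies a set $S$ and values $(x_i)_{i\in S}$. It is reached exactly when $X_i=x_i$ for all $i\in S$. On that event, $\prod_{i\in S}(X_i)_{x_i}=\prod_{i\in S}x_i!$. Markov's inequality and Definition 1 therefore give
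$$
\mathbb P[\text{leaf}]\;z^{x(S)}e^{-z\kappa w(S)}
\le\prod_{i\in S}\frac{(z\kappa w_i)^{x_i}}{x_i!}e^{-z\kappa w_i}.
$$
The right side is the probability of the same leaf when the counts are independent Poisson variables with means $z\kappa w_i$. Distinct leaves are disjoint events, so summing proves (2). Taking $z=e$ and applying Jensen's inequality gives $\mathbb E[X(S)-e\kappa w(S)]\le0$.

**Part 2.** Fix a hider, with location law $q$, and condition on the locations of the others. Let $i_1,\dots,i_k$ be the vertices that would be examined if this hider were removed, and put $u=\sum_lq_{i_l}$. The actual exploration follows this list until it meets the hider. It thus finds the hider with probability $u$, and
$$\mathbb E q(S)\ge\sum_lq_{i_l}\Big(1-\sum_{h<l}q_{i_h}\Big)\ge u-\frac{u^2}2\ge\frac u2 .$$
Remove the conditioning and sum over the hiders, whose location laws add up to $w$.

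**Part 3.** Let $q=w/m$. When the exploration has examined $A$ and asks for vertex $i$, answer $Z(q(A)+q_i)-Z(q(A))$. Given the previous answers, this is binomial with parameters $m-Z(q(A))$ and $q_i/(1-q(A))$, which is the correct conditional law. In this coupling, $\sigma=q(S)$ is a stopping time, $X(S)=Z(\sigma)$ and $w(S)=m\sigma$. Hence $\alpha\le\gamma_m$.

To bound $\gamma_m$, define for $b>0$
$$\Psi_b(y)=\frac{((y+b)^+)^2}{2b}-\frac b2 .$$
Its derivative is nonnegative and vanishes for $y\le-b$. Also,
$$
\Psi_b(0)=0,\qquad \Psi_b(y)\ge y,\qquad
\Psi_b(y+h)\le\Psi_b(y)+h\Psi_b'(y)+\frac{h^2}{2b}. \tag{3}
$$
The process $Z$ has intensity $\mu(x)=(m-Z(x))/(1-x)$. Put $Y(x)=Z(x)-(m+b)x$. If $Y(x)>-b$, then $\mu(x)<m+b$. By (3), the drift of $\Psi_b(Y)$ is therefore at most
$$(\mu-m-b)\Psi_b'(Y)+\frac{\mu}{2b}\le\frac\mu{2b}.$$
Optional stopping gives $\mathbb EZ(\sigma)-(m+b)\mathbb E\sigma\le\mathbb EZ(\sigma)/(2b)$. With $b=\sqrt m$, we obtain $\gamma_m\le1+3/(2\sqrt m-1)\le1+3/\sqrt m$.

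**Sharpness.** Scan $Q$ equiprobable vertices in order. The exploration can simulate $Z$ by scattering each observed count uniformly over the corresponding interval of length $1/Q$. Given $\sigma$, it stops at the first positive multiple of $1/Q$ that is at least $\sigma$. Then $X(S)\ge Z(\sigma)$ and $w(S)\le m(\sigma+1/Q)$. Letting $Q\to\infty$ shows that $\gamma_m$ is sharp.

Part 2 now implies $\gamma_1\le2$, and stopping at the single point gives $\gamma_1=2$. Sharpness of $e\kappa$ is proved in Appendix D.4. ∎

## B Proof of Proposition 1

The first vertex of a round is chosen before its cost is seen. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E[e^{-C_t(S_t)}\mid\text{past}]\le e^{-c_{\min}/2}$. Markov's inequality gives
$$\mathbb P[\tau>t]\le e^{B-tc_{\min}/2}. \tag{4}$$
The event $\{t\le\tau,\ i\in S_t\}$ is independent of the cost of vertex $i$ in round $t$. Hence
$$B\le\mathbb E\sum_{t\le\tau}C_t(S_t)=\mathbb E\sum_{t\le\tau}c(S_t)\le B+n. \tag{5}$$
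The event $\{t\le\tau\}$ is determined before round $t$. Conditioning on the past and using (5) gives two facts.

- **(a)** If every exploration respecting $\mathcal G$ has $\mathbb EX(S)\le r\,\mathbb Ec(S)$, then every policy has value at most $r(B+n)$. This remains true if past instances are revealed.
- **(b)** If one such exploration has $\mathbb EX(S)\ge r\,\mathbb Ec(S)$, then repeating it finds at least $rB$ hiders in expectation in rounds $1,\dots,\tau$. Only those of round $\tau$ are not credited.

Every examined set is initial, so $w(S)\le\rho^\star c(S)$ and (a) holds with $r=\alpha\rho^\star$. For $\pi^\star$, (b) holds with $r=\rho^\star$, and the last round contains at most $nM$ hiders. ∎

## C Proof of Theorem 2

For an initial set $S$, let $\Delta(S)=\rho^\star c(S)-w(S)\in[0,\rho^\star n]$. Since $S_t$ is chosen before round $t$, (5) gives
$$F_B(\pi)\ge\rho^\star B-nM-\mathbb E\sum_{t\le\tau}\Delta(S_t). \tag{6}$$

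**Late rounds.** Let $T=\lceil 2(B+\log(3/c_{\min}))/c_{\min}\rceil$. Summing (4) gives $\mathbb E(\tau-T)^+\le1$. So round 1 and the rounds after $T$ contribute at most $2\rho^\star n$ to the sum in (6). Note that $\ell_T=O(\ell)$.

**Concentration.** The mean $\bar x$ of $s$ i.i.d. variables in $[0,M]$ with expectation $\mu$ satisfies
$$\mathbb P\Big[\big|\sqrt{\bar x}-\sqrt\mu\big|>\sqrt{Mu/s}\Big]\le2e^{-u}.$$
This follows from the multiplicative Chernoff bound and the inequality $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$.

The successive observations of each vertex are i.i.d. By a union bound over vertices and sample sizes, all count and cost estimates of round $t$ obey this bound with $u=\ell_t$, except with probability $4/t^2$. The exceptional rounds contribute $O(\rho^\star n)$.

**Remaining rounds.** Here $w_t\ge w$ and $c_t\le c$, so the oracle ensures $w_t(S_t)\ge\rho^\star c_t(S_t)$. Consequently,
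$$
\begin{aligned}
\Delta(S_t)&\le(w_t-w)(S_t)+\rho^\star(c-c_t)(S_t)\\
&\le4\sum_{i\in S_t}\left(\sqrt{\frac{Mw_i\ell_T}{N_{i,t}}}+\frac{M\ell_T}{N_{i,t}}+\rho^\star\sqrt{\frac{c_i\ell_T}{N_{i,t}}}\right).
\end{aligned}
$$
Let $N_i$ count the rounds $t\le\tau$ with $i\in S_t$. The total over the remaining rounds is at most
$$8\sqrt{\ell_T}\sum_i\big(\sqrt{Mw_iN_i}+\rho^\star\sqrt{c_iN_i}\big)+4nM\ell_T(1+\log T).$$
By (5), $\sum_ic_i\mathbb EN_i\le2B$. Since each $S_t$ is initial, $\sum_iw_i\mathbb EN_i\le2\rho^\star B$. The Cauchy–Schwarz and Jensen inequalities now give the stated $R_B$. It absorbs the terms $O(\rho^\star n)$ because $B\ge n$. Proposition 1 gives the comparison with $F_B^\star$. ∎

## D Proof of Theorem 3

### D.1 The family of laws

Fix an integer $d\ge100$, sufficiently large in terms of $\kappa$ and $\varepsilon$, and put $\delta=1/d$. Let $L$ be a multiple of $d$, sufficiently large in terms of $d$, $\kappa$ and $\varepsilon$. Set
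$$K=dL,\qquad k=(1-\delta)L,\qquad s=d(d^2+2).$$

A uniform $L$-subset of $[K]$ contains $a\le L$ prescribed elements with probability $\delta^a\phi(a)$, where
$$\phi(a)=\prod_{l=0}^{a-1}\frac{1-l/L}{1-l/K}.$$
The function $\phi$ is nonincreasing and at most 1. As $L\to\infty$,
$$\phi(k)^{1/L}\to\theta_d:=\exp\int_0^{1-\delta}\log\frac{1-x}{1-\delta x}\,dx,$$
and $\theta_d\to1/e$ as $d\to\infty$. Choose a set $I\subseteq\mathbb F_2^d$ whose density $\theta=|I|2^{-d}$ lies in $(\theta_d/\kappa,\ \theta_d/\kappa+\delta]$. For large $d$ and then large $L$,
$$\kappa\theta\le1\qquad\text{and}\qquad\phi(k)\le(\kappa\theta)^L. \tag{7}$$

We take the secret sharing scheme from a random linear code, as in Chen et al. (2007). There are matrices $H_1,\dots,H_L\in\mathbb F_2^{dK\times s}$ such that any $\delta L$ of them, placed side by side, have rank $dK$. Indeed, for uniform matrices, a union bound over subsets and nonzero row vectors bounds the failure probability by $2^L2^{dK}2^{-s\delta L}=2^{-L}$. Fix such matrices.

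A vertex is a tuple
$$(j,u,g,z)\in[d]\times[K]\times\mathbb F_2^d\times\mathbb F_2^s,$$
whose entries are called its *layer*, *slot*, *color* and *share*. Each layer has $n_0=K2^{d+s}$ vertices, and $n=dn_0$. Put
$$p=L/n_0=\delta2^{-d-s},\qquad \eta=L/n.$$
Neither $p$ nor $\eta$ depends on $L$.

A *key* is a vector $y=(y(u))_{u\in[K]}\in(\mathbb F_2^d)^K$. A *table* $\xi$ assigns a key $\xi_j(D)$ to each layer $j$ and each $L$-subset $D$ of $[K]$. Each table defines a law $\mathbb P_\xi$. Draw a uniform key $y_1$, and for $j=1,\dots,d$ do the following with fresh randomness.

1. Draw a uniform set of slots $D_j=\{u_1<\dots<u_L\}$ and independent uniform shares $z_{j,1},\dots,z_{j,L}$.
2. Draw independent colors $g_{j,l}$, uniform in $y_j(u_l)+I$. Place a hider at each vertex $(j,u_l,g_{j,l},z_{j,l})$.
3. Set $y_{j+1}=\xi_j(D_j)+\sum_lH_lz_{j,l}$.

Since $L-k=\delta L$, the rank condition gives the following property.

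> **(Secrecy)** Given $D_j$ and any $k$ shares of layer $j$, the key $y_{j+1}$ is uniform.

We also use a reference law $\mathbb P_0$. It draws slots and shares in the same way, but all its colors are independent and uniform.

### D.2 The laws are $\kappa$-spread

**Lemma 1.** *Under every $\mathbb P_\xi$, all marginals equal $p$, and $\mathbb P_\xi[X(A)=|A|]\le(\kappa p)^{|A|}$ for all $A$.*

*Proof.* Let $A$ have $a_j$ vertices in layer $j$. We may assume that they lie in distinct slots and that $a_j\le L$, since otherwise the probability is zero.

Let $E_j$ be the event that these slots belong to $D_j$ and carry the shares prescribed by $A$. Then $\mathbb P[E_j]=\phi(a_j)(\delta2^{-s})^{a_j}$. Let $G_j$ be the event that each color prescribed in layer $j$ lies in its window $y_j(u)+I$.

The pair $(E_j,G_{j+1})$ depends only on the slots and shares of layer $j$, and $G_1$ depends only on $y_1$. Taking $E_0$ to be the sure event, we get
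$$\mathbb P_\xi[X(A)=|A|]=\prod_{j=1}^d|I|^{-a_j}\,\mathbb P[E_j]\,\mathbb P[G_j\mid E_{j-1}].$$
If $j=1$ or $a_{j-1}\le k$, then $y_j$ is uniform given $E_{j-1}$, so $\mathbb P[G_j\mid E_{j-1}]=\theta^{a_j}$. This shows that the marginals equal $p$. In the other cases we bound this probability by 1, which yields
$$\frac{\mathbb P_\xi[X(A)=|A|]}{p^{|A|}}\le\prod_j\phi(a_j)\prod_{j\ge2:\ a_{j-1}>k}\theta^{-a_j}.$$
Pair each factor $\theta^{-a_j}$ with $\phi(a_{j-1})$. By (7),
$$\phi(a_{j-1})\theta^{-a_j}\le(\kappa\theta)^L\theta^{-a_j}\le\kappa^{a_j}.$$
All remaining factors are at most 1. ∎

### D.3 The second inequality of negative correlation

**Lemma 2.** *For every $\xi$ and $A$, $\mathbb P_\xi[X(A)=0]\le(1-p)^{|A|}$.*

*Proof.* Layers after $j$ depend on layer $j$ only through $y_{j+1}$. By the chain rule, starting from the last layer, it suffices to prove the bound for $A$ within layer $j$, conditionally on $y_{j+1}$. Write $\mathbb P'$ for this conditional law.

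By secrecy, under $\mathbb P'$ the set $D_j$ is uniform and, given $D_j$, any $k$ shares are independent and uniform. The key $y_j$ is uniform and independent of the slots and shares of layer $j$. So, given those slots and shares, the colors are independent and uniform. Thus, given $D_j$, *any $k$ hiders of the layer have the same joint law under $\mathbb P'$ as under $\mathbb P_0$.*

Assume $|A|\ge2$, since smaller sets give equality. Let $f_u$ be the fraction of the vertices of slot $u$ that lie in $A$. Their average is $f=|A|/n_0$. Since $p|A|=fL$ and $p\le\delta$,
$$(1-p)^{|A|}\ge e^{-fL/(1-\delta)}. \tag{8}$$

*Case $f\ge1/20$.* Select $k$ of the $L$ hiders at random. Their slots form a uniform $k$-subset $U$ of $[K]$. By Maclaurin's inequality,
$$\mathbb P'[X(A)=0]\le\mathbb E\prod_{u\in U}(1-f_u)\le(1-f)^k\le e^{-(1-\delta)(1+f/2)fL}.$$
As $(1-\delta)^2(1+f/2)\ge0.99^2\cdot1.025>1$, the claim follows from (8).

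*Case $f<1/20$.* The moments $\mathbb E\binom{X(A)}a$ agree under $\mathbb P'$ and $\mathbb P_0$ for $a\le k$. By the Bonferroni inequalities, both probabilities of $\{X(A)=0\}$ lie between the same inclusion–exclusion sums of orders $k-1$ and $k$. Using Maclaurin's inequality again,
$$
\mathbb P'[X(A)=0]-\mathbb P_0[X(A)=0]\le\mathbb E_0\binom{X(A)}k\le\binom Lk f^k\le9^{-L}. \tag{9}
$$

We show that $\mathbb P_0$ has enough slack to absorb this error. Fix a vertex $v$ of the layer and take a sample of $\mathbb P_0$. Delete the hider in the slot of $v$ if there is one, and otherwise delete a uniformly chosen hider of the layer. Then put a hider at $v$. The result has law $\mathbb P_0[\,\cdot\mid X_v=1]$, and no other vertex has gained a hider. So, for $v\notin A'$, conditioning on $X_v=1$ cannot decrease the probability of $X(A')=0$. Equivalently,
$$\mathbb P_0[X(A'\cup\{v\})=0]\le(1-p)\,\mathbb P_0[X(A')=0].$$

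Two vertices of the layer are both empty with probability at most
$$1-2p+p^2\phi(2)\le(1-p)^2-\frac{p^2}{2L}.$$
Adding the other vertices of $A$ one at a time and using (8), we obtain
$$\mathbb P_0[X(A)=0]\le(1-p)^{|A|}-\frac{p^2}{2L}e^{-L/10}.$$
For large $L$, the subtracted term exceeds the error in (9). ∎

For $\kappa=1$, Lemmas 1 and 2 are the two inequalities in (1).

### D.4 A policy that knows the table

Examine all of layer 1. This reveals its slots and shares, and hence $y_2$. In layer 2, examine only the $\theta n_0$ vertices with $g\in y_2(u)+I$. They contain all hiders of that layer, which reveals $y_3$, and so on.

This exploration finds all $dL$ hiders with a fixed number of examinations, at most $dn_0(\theta+\delta)$. Therefore $\alpha\ge1/(\theta+\delta)$, which tends to $e\kappa$ as $d\to\infty$. This proves the remaining sharpness claim of Theorem 1, even under a cardinality constraint. Repeating the exploration gives, for every table,
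$$F_B^\star\ge\frac{p(B-n)}{\theta+\delta}. \tag{10}$$

### D.5 A policy that does not know the table

**Lemma 3.** *Under $\mathbb P_0$, every exploration satisfies $\mathbb EX(S)\le\frac{p}{1-3\delta}\,\mathbb E|S|$.*

*Proof.* Fix a layer and number its hiders in random order. Suppose that $t$ of its vertices have been examined and $a$ of its hiders found. Given the history and the positions of all other hiders, an unfound hider is uniform on the unexamined vertices in the slots that the others leave free. There are at least $(1-\delta)n_0-t$ such vertices. So the next examination in this layer succeeds with conditional probability at most
$$\frac{L-a}{(1-\delta)n_0-t},$$
provided that the denominator is positive.

Put
$$\lambda=\frac p{1-2\delta},\qquad b=\lambda(1-\delta)n_0-L\ge\delta L,\qquad Y=a-\lambda t.$$
If $Y>-b$, then $0\le L-a<\lambda((1-\delta)n_0-t)$, so the success probability is at most $\lambda$. If $Y\le-b$, then $\Psi_b'(Y)=0$.

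Let $x\in\{0,1\}$ be the next outcome in the layer. In both cases, (3) bounds the expected increase of $\Psi_b(Y)$ by $\mathbb E(x-\lambda)^2/(2b)\le\mathbb E(x+\lambda)/(2b)$. Summing over the examinations, the final values of $a$ and $t$ satisfy
$$\mathbb Ea-\lambda\mathbb Et\le\frac{\mathbb Ea+\lambda\mathbb Et}{2b}.$$
Hence $\mathbb Ea\le\frac{2b+1}{2b-1}\lambda\,\mathbb Et\le\frac p{1-3\delta}\mathbb Et$ for large $L$. Sum over the layers. ∎

Now draw the table uniformly at random, once for all rounds. Each round costs at least 1, so only the first $\lfloor B\rfloor$ instances affect the reward, which is at most $B$.

Condition on the slots and shares of those instances. If no layer uses the same slot set twice, then every key is either freshly drawn or masked by its own table entry. All keys are then independent and uniform, and so are all colors. The sequence of instances can therefore be coupled with an i.i.d. sequence from $\mathbb P_0$, with failure probability at most
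$$dB^2\Big/\binom KL\le dB^2d^{-L}.$$
This coupling concerns entire instances, so it also covers full feedback.

Since $B\le2^{\eta n}=2^L$ and $d\ge100$, we have $dB^3d^{-L}\le1$ for large $L$. Lemma 3 and fact (a) of Appendix B give
$$\mathbb E_\xi F_B(\pi)\le\frac{p(B+n)}{1-3\delta}+1 .$$
Some table satisfies the same bound. For that table, (10) and $B\ge n^2$ give
$$\frac{F_B(\pi)}{F_B^\star}\le\frac{\theta+\delta}{1-3\delta}+o(1)\qquad(L\to\infty).$$
The right side is at most $1/(e\kappa)+\varepsilon$ for large $d$ and then large $L$. ∎

## E Proof of Theorem 4

Fix $\varepsilon'>0$, small in terms of $\varepsilon$. Choose a stopping time $\sigma$, and then $\delta=1/Q\le\varepsilon'$, such that
$$\frac{\mathbb EZ(\sigma)}{\mathbb E\sigma+6\delta}\ge(\gamma_m-\varepsilon')m.$$
Take a graph from Hypothesis 1, where we may assume that $\nu$ is large. Orient its edges from $V$ to $W$, and add a path of $\lceil\delta\nu\rceil$ vertices that precedes all other vertices. Vertices of $W$ cost $\delta$, and all others cost 1. Place $m$ hiders independently and uniformly in $W$.

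**Yes case.** Examine the path, and then $V_1,W_1,V_2,W_2,\dots$. The part sizes imply
$$x_j:=\frac{|W_1\cup\dots\cup W_j|}{\nu}\ge(j-1)\delta,\qquad
\frac{|V_1\cup\dots\cup V_j|}{\nu}\le(j+1)\delta .$$
Simulate $Z$ as in Appendix A, and stop after the first block $j\ge1$ with $x_j\ge\sigma$. Then $\sigma\ge(j-2)\delta$, so at most $\nu(\sigma+3\delta)$ vertices of $V$ are examined. The total cost is at most $\nu(\sigma+6\delta)$, and at least $Z(\sigma)$ hiders are found. By fact (b),
$$F_B^\star\ge(\gamma_m-\varepsilon')\frac{mB}\nu-m.$$

**No case.** Consider any exploration that respects the DAG. Let $G$ be the event that it completes the path, which is independent of $X$. Let $E$ be the event that it examines at least $\delta\nu$ vertices of $W$. On $E$, fewer than $\delta\nu$ vertices of $V$ remain unexamined, because none of them is adjacent to an examined vertex of $W$.

By symmetry, $\lfloor\delta\nu\rfloor$ adaptively chosen vertices of $W$ contain at most $m\delta$ hiders in expectation. Thus
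$$\mathbb EX(S)\le m\delta\,\mathbb P[G]+m\,\mathbb P[E],\qquad
\mathbb Ec(S)\ge\delta\nu\,\mathbb P[G]+(1-\delta)\nu\,\mathbb P[E].$$
By fact (a),
$$F_B^\star\le\frac{m(B+n)}{(1-\delta)\nu}.$$

**Distinguishing the cases.** Take $B=\max\{P(n),n^2\}$ and recall that $\gamma_m\ge1$. For small $\varepsilon'$ and large $\nu$, a policy with the guarantee in Theorem 4 has value at least $(1+\varepsilon/2)mB/\nu$ in the Yes case. It has value at most $(1+\varepsilon/4)mB/\nu$ in the No case.

The reward of one run lies in $[0,mB]$. Averaging $O(\nu^2/\varepsilon^2)$ simulated runs therefore separates the cases with high probability in polynomial time, which contradicts Hypothesis 1. ∎
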